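\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{assumption}{\bf Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\wP}{w_{\mathrm{p}}}
\newcommand{\gcon}{\gamma_{\mathrm{con}}}
\newcommand{\gcl}{\gamma_{\mathrm{cl}}}
\newcommand{\gol}{\gamma_{\mathrm{ol}}}

\title{When a Right Inverse Can Replace the Consistency Constraint in Direct Data-Driven Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplying a noisy data equation with a right inverse of the regressor yields a superset of the systems consistent with the data.
This paper determines what is lost in this step if the right inverse is chosen optimally, for quadratic certificates and noise bounded in a weighted spectral norm.
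Under a rank and a Slater condition on the data, a right inverse certificate exists if and only if the consistent certificate holds together with one inequality that does not contain the data.
Hence, nothing is lost for quadratic stabilization in continuous time.
For discrete-time $\mathcal{H}_\infty$-estimation, the right inverse and the estimator can be optimized jointly by one semidefinite program.
Suppose the plant is stable and the performance input enters state and measurement with full row rank, without feedthrough to the estimated signal.
Then the loss is at most of second order in the noise level, and under a single noise bound it is zero for sufficiently small noise.
Without this full row rank, the loss can be of first order.
\end{abstract}

\section{INTRODUCTION}

Finitely many noisy samples rarely determine a linear system.
Direct data-driven methods therefore design a controller or an estimator for a whole set of systems which is known to contain the true one.
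The quality of the resulting guarantee depends on how this set is built.

Two constructions are widespread.
The first multiplies the data equation with a right inverse of the regressor and lets the noise range over its entire prior set \cite{DePersis2020,Berberich2020,Koch2020}.
It ignores the consistency constraint, which says that the noise has to reproduce the data for some system.
The second keeps this constraint and describes the consistent systems exactly by a quadratic matrix inequality (QMI).
This gives necessary and sufficient conditions for quadratic stabilization \cite{Waarde2022,Bisoffi2022} and extends to prior knowledge and instantaneous noise bounds \cite{Berberich2023,Braendle2025b}.
The conditions from the first construction are regarded as merely sufficient \cite{Waarde2022}, and an exact quantification of their conservatism was left for future research in \cite[Section III-B]{Berberich2020}.

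The closest work to ours is by Br\"andle and Allg\"ower \cite{Braendle2025}, who write both sets as QMIs of the same form and use them for estimator synthesis.
They fix the right inverse whose set has the smallest volume.
This set equals the consistent one if the least squares residual vanishes, which includes the square regressors discussed in \cite{Koch2020}.
For large residuals, it performs clearly worse in their experiment.
The right inverse is also optimized for a measure of size in \cite{Xie2026}, where the noise lies in a zonotope.
However, it is remarked in \cite{Braendle2025} that the smallest set need not lie inside the others, because the right inverse also moves the center.
A larger set may thus avoid the systems that are critical for a given task.
This suggests the following question: can the choice of the right inverse replace the consistency constraint?

In this work, we answer this question for the setting of \cite[Section IV]{Braendle2025}, that is, for definite noise weights, a regressor of full row rank and a Slater condition.
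We show that, for any quadratic certificate, dropping consistency and optimizing the right inverse amounts to keeping consistency and adding one inequality free of data.
From this we characterize the specifications for which nothing is lost on any dataset.
Quadratic stabilization in continuous time is one of them, while in discrete time the whole loss is one bound on the Lyapunov matrix.
For estimator synthesis, we obtain the optimal right inverse from a semidefinite program (SDP).
For stable plants with a performance input of full row rank and no feedthrough to the estimated signal, we bound the loss by a second-order term and give verifiable conditions under which it vanishes.
Two examples show that this order is sharp and that the rank condition cannot be dropped.

\section{Notation}

We write $|x|_P^2=x^\top Px$ and $|x|=|x|_I$, and $(a,b)$ stacks two vectors.
A quadratic form $g$ satisfies $g\prec0$ if it is negative at every nonzero argument.
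Symmetric matrices are ordered by $\prec$ and $\preceq$, and $\star$ stands for a block determined by symmetry.
A quadratic form $f(\xi,w)$ \emph{holds on} a set $\mathcal{F}$ of matrices if $f(\xi,F\xi)\prec0$ for every $F\in\mathcal{F}$.

We use two standard results.
The strict S-lemma \cite[Section 2.6.3]{Boyd1994} concerns quadratic forms $g_0,g_1$, where $g_1$ is positive somewhere.
It states that $g_0<0$ on $\{\zeta\neq0\mid g_1(\zeta)\geq0\}$ if and only if $g_0+\lambda g_1\prec0$ for some $\lambda>0$.
The bounded real lemma \cite{Gahinet1994} concerns a system $x_+=Ax+Bu$, $y=Cx+Du$.
It states that $A$ is Schur and the $\mathcal{H}_\infty$-norm is below $\gamma$ if and only if $|x_+|_\Pi^2-|x|_\Pi^2+|y|^2-\gamma^2|u|^2\prec0$ for some $\Pi\succ0$.

\section{RIGHT INVERSE PARAMETRIZATION}\label{sec:Param}

Let the data $X\in\R^{n\times N}$ and $Y\in\R^{p\times N}$ satisfy
\begin{equation*}
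Y=\Theta_{\mathrm{tr}}X+W,\qquad W\in\mathcal{W}:=\{W\mid W^\top QW\preceq R\},
\end{equation*}
where $Q\succ0$ and $R\succ0$ are known.
The consistent set is
\begin{equation*}
\Sigma_\Theta:=\{\Theta\mid Y-\Theta X\in\mathcal{W}\}.
\end{equation*}
For $X$ of full row rank, define
\begin{gather*}
S=(XR^{-1}X^\top)^{-1},\quad \hat G=R^{-1}X^\top S,\quad \Theta_0=Y\hat G,\\
E=Y-\Theta_0X,\qquad \Psi=Q^{-1}-ER^{-1}E^\top.
\end{gather*}
Here, $\hat G$ is the right inverse used in \cite{Braendle2025}, $\Theta_0$ is the least squares estimate, and $\Psi$ is the part of the noise bound that the residual $E$ leaves unused.
Since $W\in\mathcal{W}$ is equivalent to $WR^{-1}W^\top\preceq Q^{-1}$, and since $XR^{-1}E^\top=0$, we recover the known description \cite{Bisoffi2022,Braendle2025}
\begin{equation}\label{eq:Sigma}
\Sigma_\Theta=\{\Theta\mid(\Theta-\Theta_0)S^{-1}(\Theta-\Theta_0)^\top\preceq\Psi\}.
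\end{equation}

\begin{assumption}\label{ass:data}
$X$ has full row rank and $\Psi\succ0$.
\end{assumption}

The second part is the Slater condition of \cite{Braendle2025}: some consistent noise satisfies its bound strictly.
In this case, the inequality in \eqref{eq:Sigma} is equivalent to $(\Theta-\Theta_0)^\top\Psi^{-1}(\Theta-\Theta_0)\preceq S$.

A specification is a quadratic form $f(\xi,w)$, for example a dissipation inequality.
The vector $\xi$ collects the states and inputs of an interconnection, in which the unknown system maps $z=T\xi$ to $w=\Theta z$.
The matrix $T\neq0$ is known.
We want $f$ to hold on $\Sigma_\Theta T$.
Every $G$ with $XG=T$ yields a superset
\begin{equation*}
\Sigma_\Theta T\subseteq\Sigma^G:=\{(Y-W)G\mid W\in\mathcal{W}\}.
\end{equation*}
To specify which signals $G$ may act on, we fix a subspace $\cK\subseteq\ker T$ and call $G$ \emph{admissible} if
\begin{equation*}
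XG=T\quad\text{and}\quad G\cK=\{0\}.
\end{equation*}
If $T$ has full row rank and $\cK=\ker T$, then the admissible matrices are $G=G_0T$ with $XG_0=I$.
These are the \emph{open-loop} right inverses of \cite[Theorem 2]{Braendle2025}.
The choice $\cK=\{0\}$ gives the \emph{closed-loop} parameterization of \cite{DePersis2020,Berberich2020}.

The two kinds of sets are represented by the forms
\begin{align*}
q(z,w)&=|z|_S^2-|w-\Theta_0z|_{\Psi^{-1}}^2,\\
r(v,w)&=|v|_R^2-|w-Yv|_Q^2.
\end{align*}

\begin{lemma}\label{lem:S}
Suppose Assumption~\ref{ass:data} is satisfied and $XG=T$.
Then $f$ holds on $\Sigma_\Theta T$ if and only if $f(\xi,w)+\lambda q(T\xi,w)\prec0$ for some $\lambda>0$.
It holds on $\Sigma^G$ if and only if $f(\xi,w)+\lambda r(G\xi,w)\prec0$ for some $\lambda>0$.
\end{lemma}
\begin{proof}
For $P_1,P_2\succ0$ and any $v$, we have
\begin{equation*}
\{\Delta v\mid\Delta^\top P_1\Delta\preceq P_2\}=\{u\mid |u|_{P_1}\leq|v|_{P_2}\},
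\end{equation*}
because for $v\neq0$ a given $u$ is attained by $\Delta=uv^\top P_2/|v|_{P_2}^2$.
Hence, the values of $w$ generated by the two sets are those with $q(T\xi,w)\geq0$ and $r(G\xi,w)\geq0$, respectively.
Both forms are positive somewhere since $T\neq0$, so the S-lemma applies.
\end{proof}

The next identity shows that $q$ is the minimum of $r$ over all $v$ with $Xv=z$.
It involves
\begin{equation*}
M=R-E^\top QE,\qquad J=-R^{-1}E^\top\Psi^{-1}.
\end{equation*}
The matrix called $M$ in \cite{Braendle2025} represents the restriction of this $M$ to $\ker X$.

\begin{lemma}\label{lem:id}
Suppose Assumption~\ref{ass:data} is satisfied. Then $M\succ0$, $XJ=0$, and for all $z$, $w$ and $h\in\ker X$,
\begin{equation*}
r(\hat Gz+h,w)=q(z,w)+|h-J(w-\Theta_0z)|_M^2.
\end{equation*}
\end{lemma}
\begin{proof}
Both $M\succ0$ and $\Psi\succ0$ say that $Q^{1/2}ER^{-1/2}$ is a strict contraction, and $XJ=0$ follows from $XR^{-1}E^\top=0$.
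Let $d=w-\Theta_0z$.
From $\hat G^\top Rh=0$, $\hat G^\top R\hat G=S$ and $Yh=Eh$, we get
\begin{equation*}
r(\hat Gz+h,w)=|z|_S^2+|h|_R^2-|d-Eh|_Q^2.
\end{equation*}
The quadratic part of the right-hand side in $h$ is $|h|_M^2$.
At $h=Jd$, we have $Q(d-Eh)=\Psi^{-1}d$ and $Rh=-E^\top\Psi^{-1}d$, so the gradient vanishes.
The value there is
\begin{equation*}
|z|_S^2+d^\top\Psi^{-1}(ER^{-1}E^\top-Q^{-1})\Psi^{-1}d=q(z,w).
\end{equation*}
\end{proof}

In \cite{Braendle2025}, process and measurement noise are bounded separately.
We therefore allow the rows of $Y$, $\Theta$, $W$ and $w$ to be split into $m$ blocks with bounds $W_i^\top Q_iW_i\preceq R_i$.
All objects above then carry a block index, Assumption~\ref{ass:data} refers to every block, and $\Theta_0$ stacks the $\Theta_{0,i}$.
We write $d=w-\Theta_0T\xi$ and $Q=\mathrm{diag}(Q_1,\ldots,Q_m)$.
The main theorem reads as follows.

\begin{theorem}\label{th:main}
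Suppose Assumption~\ref{ass:data} is satisfied and $\lambda_1,\ldots,\lambda_m>0$.
Then there exist admissible $G_1,\ldots,G_m$ with
\begin{equation}\label{eq:RI}
f(\xi,w)+\sum_i\lambda_ir_i(G_i\xi,w_i)\prec0
\end{equation}
if and only if
\begin{align}
f(\xi,w)+\sum_i\lambda_iq_i(T\xi,w_i)&\prec0,\label{eq:C}\\
f(\xi,w)-\sum_i\lambda_i|w_i|_{Q_i}^2&\prec0\quad\text{on }\cK\times\R^p.\label{eq:K}
\end{align}
\end{theorem}
\begin{proof}
Let $\zeta=(\xi,w)$ and $\mathcal{V}=\cK\times\R^p$, and let $g(\zeta)$ be the left-hand side of \eqref{eq:C}.
Define
\begin{equation*}
\mathcal{J}\zeta=(J_1d_1,\ldots,J_md_m),\qquad\|h\|^2=\sum_i\lambda_i|h_i|_{M_i}^2.
\end{equation*}
The admissible matrices are $G_i=\hat G_iT+H_i$ with $XH_i=0$ and $H_i\cK=\{0\}$.
Let $H$ stack the $H_i$.
By Lemma~\ref{lem:id}, the left-hand side of \eqref{eq:RI} equals
\begin{equation}\label{eq:split}
g(\zeta)+\|H\xi-\mathcal{J}\zeta\|^2.
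\end{equation}
Thus, \eqref{eq:RI} implies \eqref{eq:C}.
On $\mathcal{V}$, we have $G_i\xi=0$ and $H\xi=0$.
Hence, the restriction of \eqref{eq:RI} to $\mathcal{V}$ is \eqref{eq:K}, and its left-hand side equals $g(\zeta)+\|\mathcal{J}\zeta\|^2$.

Conversely, let \eqref{eq:C} and \eqref{eq:K} be satisfied.
Then $-g$ defines an inner product.
Decompose $\zeta=\zeta'+\zeta''$, where $\zeta''\in\mathcal{V}$ and $\zeta'$ is orthogonal to $\mathcal{V}$ in this inner product.
The linear map $\zeta\mapsto\zeta'$ vanishes on $\mathcal{V}$.
It therefore depends only on $\xi$ and vanishes for $\xi\in\cK$.
Since $XJ_i=0$, the choice
\begin{equation}\label{eq:H}
H\xi=\mathcal{J}\zeta'
\end{equation}
defines admissible $G_i$.
With this choice, \eqref{eq:split} becomes
\begin{equation*}
g(\zeta')+\big(g(\zeta'')+\|\mathcal{J}\zeta''\|^2\big).
\end{equation*}
The first term is negative for $\zeta'\neq0$ by \eqref{eq:C}, and the second is negative for $\zeta''\neq0$ by \eqref{eq:K}.
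\end{proof}

Inequality \eqref{eq:C} is the consistent certificate, and \eqref{eq:K} contains neither $X$ nor $Y$.
The last part of the proof is the argument behind Parrott's theorem \cite{Parrott1978} and the elimination lemma \cite{Gahinet1994}.
Our contribution at this point is that one of the two resulting conditions is exactly the consistency constraint.

The vector $\zeta'$ maximizes $g$ over $\zeta+\mathcal{V}$.
Thus, \eqref{eq:H} uses the residual to shift the center $YG$ against the worst deviation $d$.
Combining several right inverses by the S-procedure gives nothing more, because \eqref{eq:C} and \eqref{eq:K} then follow in the same way for the summed multipliers.

\section{Analysis}\label{sec:Analysis}

In this section, we examine when \eqref{eq:K} is a real restriction.
We take $m=1$, so that Lemma~\ref{lem:S} turns Theorem~\ref{th:main} into a statement about the sets themselves.

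\begin{corollary}\label{cor:all}
Suppose $f(\xi,\bar\Theta T\xi)\prec0$ for at least one $\bar\Theta$. Then the following are equivalent.
\begin{enumerate}
\item[(a)] For all data and noise bounds satisfying Assumption~\ref{ass:data}, if $f$ holds on $\Sigma_\Theta T$, then it holds on $\Sigma^G$ for some admissible $G$.
\item[(b)] $f\leq0$ on $\cK\times\R^p$.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume (b) and \eqref{eq:C}, and let $\xi\in\cK$.
For $w\neq0$, the left-hand side of \eqref{eq:K} is negative by (b).
For $w=0$, it coincides with that of \eqref{eq:C}.
This proves (a).

If (b) fails, then \eqref{eq:K} with $Q=I$ requires $\lambda>\lambda_0$ for some $\lambda_0>0$.
For $\epsilon>0$ and $\delta\in(0,1]$, take $Q=I$, $R=I$ and
\begin{equation}\label{eq:data}
X=\begin{bmatrix}\epsilon^{-1}I&0\end{bmatrix},\qquad
Y=\begin{bmatrix}\epsilon^{-1}\bar\Theta&\sqrt{1-\delta}\,I\end{bmatrix}.
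\end{equation}
These data have $\Theta_0=\bar\Theta$, $S=\epsilon^2I$ and $\Psi=\delta I$.
At $d=0$, inequality \eqref{eq:C} reads $f(\xi,\bar\Theta T\xi)+\lambda\epsilon^2|T\xi|^2\prec0$.
Fix $\epsilon$ so large that this fails for all $\lambda>\lambda_0$.
Then $f$ holds on no admissible $\Sigma^G$, whatever $\delta$ is.
As $\delta\to0$, the set $\Sigma_\Theta$ shrinks to $\bar\Theta$, so $f$ holds on $\Sigma_\Theta T$ for small $\delta$.
\end{proof}

Now consider state feedback with gain $K$.
Here, $X$ stacks the state and input samples, $\Theta=[A\;\;B]$, $\xi=x$, $T=[I\;\;K^\top]^\top$ and $\cK=\{0\}$.
In continuous time, $Y$ contains noisy samples of the state derivative.
The Lyapunov inequality is then affine in $w$, and even Assumption~\ref{ass:data} can be removed.

\begin{corollary}\label{cor:ct}
Suppose $\Sigma_\Theta\neq\emptyset$, $\cX\succ0$ and $f(x,w)=2x^\top\cX w$.
Then $f$ holds on $\Sigma_\Theta T$ if and only if it holds on $\Sigma^G$ for some $G$ with $XG=T$.
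\end{corollary}
\begin{proof}
One direction follows from $\Sigma_\Theta T\subseteq\Sigma^G$.
Now let $f$ hold on $\Sigma_\Theta T$.
We first show $\operatorname{im}T\subseteq\operatorname{im}X$, whose discrete-time analogue is known \cite{Waarde2023}.
Suppose $b^\top X=0$ and $b^\top T\neq0$.
Adding $tT^\top bb^\top$ to $\Theta$ preserves consistency and adds $t|T^\top b|^2$ to the trace of $\Theta T$.
For large $t$, this contradicts stability.
Hence, $X=UX'$ and $T=UT'$ with $U$ of full column rank and $X'$ of full row rank.
Passing to $X'$, $T'$ and $\Theta U$ changes neither $\Sigma_\Theta T$ nor the equation $XG=T$.
We may thus assume that $X$ has full row rank.

By \eqref{eq:Sigma}, $\Psi\succeq0$.
Replace $Q^{-1}$ by $Q^{-1}+\eta I$ with $\eta>0$.
Then Assumption~\ref{ass:data} is satisfied, and the compact sets \eqref{eq:Sigma} decrease to the original one as $\eta\to0$.
For small $\eta$, the form $f$ therefore holds on the enlarged set $\Sigma_\Theta T$.
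Since $f(0,w)=0$, Corollary~\ref{cor:all} provides a suitable $G$ for the enlarged noise set, and hence for $\mathcal{W}$.
\end{proof}

In continuous time, the right inverse approach is thus necessary and sufficient for quadratic stabilization.
It yields the same gains and Lyapunov matrices as the exact condition in \cite{Bisoffi2022}.
Under Assumption~\ref{ass:data}, Corollary~\ref{cor:all} gives the same conclusion for continuous-time $\mathcal{H}_\infty$-control with known matrices $B_{\mathrm p}$, $C_{\mathrm p}$ and $D_{\mathrm u}$.
Indeed, the form
\begin{equation*}
2x^\top\cX(w+B_{\mathrm p}\wP)+|(C_{\mathrm p}+D_{\mathrm u}K)x|^2-\gamma^2|\wP|^2
\end{equation*}
is nonpositive for $x=0$.

In discrete time, $Y$ contains the successor states.
A set is quadratically stable if $|w|_\cX^2-|x|_\cX^2$ holds on it for some $\cX\succ0$.

\begin{corollary}\label{cor:dt}
Suppose Assumption~\ref{ass:data} is satisfied.
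\begin{enumerate}
\item[(i)] Some $\Sigma^G$ with $XG=T$ is quadratically stable if and only if there exists $P\succ Q^{-1}$ with
\begin{equation}\label{eq:LMI}
\begin{bmatrix}P-\Psi&\Theta_0TP&0\\ \star&P&PT^\top\\ \star&\star&S^{-1}\end{bmatrix}\succ0.
\end{equation}
\item[(ii)] Let $(\Theta_0T)^\top Q\Theta_0T\succeq s^2Q$ with $s\in[0,1)$.
If $\Sigma_\Theta T$ is quadratically stable when $R$ is replaced by $(2-s^2)R$, then the conditions in (i) hold for $R$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) By scaling $\cX$, we may take $\lambda=1$. Let $P=\cX^{-1}$ and $A_K=\Theta_0T$.
Maximizing over $d$ shows that \eqref{eq:C} is equivalent to $P\succ\Psi$ and
\begin{equation*}
\cX\succ T^\top ST+A_K^\top(P-\Psi)^{-1}A_K.
\end{equation*}
A congruence with $P$ and two Schur complements give \eqref{eq:LMI}.
Condition \eqref{eq:K} is $\cX\prec Q$.

(ii) The larger bound is the same as replacing $Q^{-1}$ by $(2-s^2)Q^{-1}$.
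Hence, \eqref{eq:C} holds with $\lambda=1$ and $\Psi'=\Psi+(1-s^2)Q^{-1}$ in place of $\Psi$, and therefore also with $\Psi$.
Let $\mu$ be the maximum of $|w|_\cX^2$ over $|w|_Q=1$, and let $w$ attain it.
Choose $x=s^2A_K^{-1}w$, or $x=0$ if $s=0$.
Then $|x|_Q\leq s$, $d=(1-s^2)w$ and $|d|_{\Psi'^{-1}}^2\leq1-s^2$.
Inserting this gives $\mu-\mu s^2-(1-s^2)<0$.
Thus $\mu<1$, which means $\cX\prec Q$.
\end{proof}

On its own, \eqref{eq:LMI} is the exact condition for the consistent set from \cite{Waarde2022,Bisoffi2022}.
For the present noise model, the conservatism asked about in \cite{Berberich2020} is therefore precisely the bound $P\succ Q^{-1}$.
By (ii), it never exceeds a factor of two in the noise bound $R$.
For a closed loop $\Theta_0T=I+O(h)$ with sampling time $h$, the factor is $1+O(h)$.

\section{ESTIMATOR DESIGN}\label{sec:Estimator}

We now turn to the estimation problem of \cite{Braendle2025}.
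The plant and the estimator are
\begin{align*}
\begin{bmatrix}x_+\\y\end{bmatrix}&=\begin{bmatrix}A&B_{\mathrm p}\\C_{\mathrm y}&D_{\mathrm{yp}}\end{bmatrix}\begin{bmatrix}x\\ \wP\end{bmatrix},\qquad z_{\mathrm p}=C_{\mathrm p}x+D_{\mathrm p}\wP,\\
\begin{bmatrix}\hat x_+\\ \hat z_{\mathrm p}\end{bmatrix}&=\begin{bmatrix}A_{\mathrm E}&B_{\mathrm E}\\C_{\mathrm E}&D_{\mathrm E}\end{bmatrix}\begin{bmatrix}\hat x\\y\end{bmatrix},
\end{align*}
where $x$ and $\hat x$ have the same dimension.
The first block matrix is the unknown $\Theta$, while $C_{\mathrm p}$ and $D_{\mathrm p}$ are known.
The data are samples of $z=(x,\wP)$ and noisy samples of $w=(x_+,y)$.
Separate bounds on process and measurement noise correspond to $m=2$, and a joint bound corresponds to $m=1$.

Let $\chi=(x,\hat x)$, $\xi=(x,\hat x,\wP)$ and $e=z_{\mathrm p}-\hat z_{\mathrm p}$.
For a positive definite quadratic form $V$, the specification
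\begin{equation}\label{eq:f}
f(\xi,w)=V(\chi_+)-V(\chi)+|e|^2-\gamma^2|\wP|^2
\end{equation}
guarantees an $\mathcal{H}_\infty$-norm below $\gamma$ from $\wP$ to $e$.
We take the infimum of $\gamma$ over the estimator, $V$ and the multipliers, subject to one of the following conditions:
\begin{itemize}
\item $\gamma_0$: the nominal condition $f(\xi,\Theta_0T\xi)\prec0$;
\item $\gcon$: the consistent condition \eqref{eq:C};
\item $\gcl$: \eqref{eq:RI} for some admissible $G_i$ with $\cK=\{0\}$;
\item $\gol$: \eqref{eq:RI} for some admissible $G_i$ with $\cK=\ker T$;
\item $\hat\gamma$: \eqref{eq:RI} for $G_i=\hat G_iT$.
\end{itemize}
Then $\gamma_0\leq\gcon\leq\gcl\leq\gol\leq\hat\gamma$.
The values compared in \cite{Braendle2025} are $\gcon$ and $\hat\gamma$.
The value $\gol$ uses the best right inverses of $X$, and for $\gcl$ they may also act on $\hat x$.

\begin{theorem}\label{th:sdp}
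Suppose Assumption~\ref{ass:data} is satisfied.
Then $\gol^2$ and $\gcl^2$ are the optimal values of SDPs whose size does not depend on $N$.
Every feasible point yields an estimator and, by \eqref{eq:H}, the corresponding right inverses.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main}, we have to minimize $\gamma^2$ subject to \eqref{eq:C} and \eqref{eq:K}.
We show that the usual change of variables for filters \cite{Geromel1999} convexifies both at once.
Let $\cX$ be the matrix of $V$.
As both inequalities are strict, we may perturb its block $\cX_{12}$ to be invertible.
Taking $-\cX_{12}^{-\top}\cX_{22}\hat x$ as the new estimator state leaves $z$ and both choices of $\cK$ unchanged, and it gives
\begin{equation*}
V(\chi)=|x|_\Pi^2+|x-\hat x|_Z^2
\end{equation*}
with $Z=\cX_{12}\cX_{22}^{-1}\cX_{12}^\top\succ0$ and $\Pi=\cX_{11}-Z\succ0$.
With $\tilde A=ZA_{\mathrm E}$ and $\tilde B=ZB_{\mathrm E}$,
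\begin{align*}
f={}&|Zx_+-\tilde A\hat x-\tilde By|_{Z^{-1}}^2+|z_{\mathrm p}-C_{\mathrm E}\hat x-D_{\mathrm E}y|^2\\
&+|x_+|_\Pi^2-|x|_\Pi^2-|x-\hat x|_Z^2-\gamma^2|\wP|^2.
\end{align*}
After a Schur complement for the first two terms, \eqref{eq:C} and \eqref{eq:K} are linear matrix inequalities in $\Pi$, $Z$, $\tilde A$, $\tilde B$, $C_{\mathrm E}$, $D_{\mathrm E}$, $\lambda_i$ and $\gamma^2$.
\end{proof}

Next, we bound the gap between $\gol$ and $\gcon$.
Let $A_0$ be the upper left block of $\Theta_0$, and let $\cB$ consist of the columns of $\Theta_0$ that multiply $\wP$.

\begin{assumption}\label{ass:plant}
$A_0$ is Schur, $D_{\mathrm p}=0$, and $\cB\cB^\top\succeq\beta^2Q^{-1}$ for some $\beta>0$.
\end{assumption}

The last part corresponds to a nonsingular joint noise covariance in Kalman filtering.
We need two quantities which can be computed from the nominal model.
First, let $\rho$ be the $\mathcal{H}_\infty$-norm from $(\wP,\omega)$ to $\beta^{-1}(\sum_iS_i)^{1/2}z$ of the plant
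\begin{equation*}
(x_+,y)=\Theta_0z+\beta Q^{-1/2}\omega.
\end{equation*}
It is a noise-to-signal ratio and does not involve $\Psi_i$.
Second, let $\gamma_{0,i}$ be the value $\gamma_0$ for the nominal plant with an additional performance input $\omega$, which enters block $i$ of $w$ as $\beta\Psi_i^{1/2}\omega$.

\begin{theorem}\label{th:gap}
Suppose Assumptions~\ref{ass:data} and \ref{ass:plant} are satisfied and $\rho<1$.
Choose $\delta\in(0,1]$ with $\Psi_i\preceq\delta Q_i^{-1}$ for all $i$, and let $\vartheta=\sqrt{\delta\rho^2/(1-\delta\rho^2)}$. Then
\begin{enumerate}
\item[(i)] $\gol\leq\gcon/\sqrt{1-\rho^2}$;
\item[(ii)] $\gol=\gcon$ if $\gcon<\min_i\gamma_{0,i}$;
\item[(iii)] $\gol=\gcon$ if $m=1$ and $\beta^2\Psi\succ(2\vartheta+\vartheta^2)\cB\cB^\top$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Assumption~\ref{ass:plant}, every $w$ can be written as
\begin{equation}\label{eq:absorb}
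w=\cB u\quad\text{with}\quad|u|\leq|w|_Q/\beta.
\end{equation}
First, we show that \eqref{eq:C} implies \eqref{eq:K} for $\cK=\ker T$ whenever
\begin{equation}\label{eq:large}
\lambda_i\geq\gamma^2/\beta^2\quad\text{for all }i.
\end{equation}
Given $(\hat x,w)\neq0$, evaluate \eqref{eq:C} at $\xi=(0,\hat x,u)$ with $u$ from \eqref{eq:absorb}.
There $d=0$, so $q_i\geq0$ and $f<0$.
Since $D_{\mathrm p}=0$, only the last term of \eqref{eq:f} depends on $\wP$ when $w$ is fixed.
Hence,
\begin{equation*}
f((0,\hat x,0),w)<\gamma^2|u|^2\leq\sum_i\lambda_i|w_i|_{Q_i}^2,
\end{equation*}
which is \eqref{eq:K}.

(i) Let $\rho<\bar\rho<1$.
The bounded real lemma with $d=\beta Q^{-1/2}\omega$, multiplied by $\beta^2$, gives $\Pi\succ0$ with
\begin{equation*}
|x_+|_\Pi^2-|x|_\Pi^2+\sum_i|z|_{S_i}^2\leq\bar\rho^2\beta^2|\wP|^2+\bar\rho^2|d|_Q^2.
\end{equation*}
Together with $\Psi_i^{-1}\succeq Q_i/\delta$, this yields
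\begin{multline}\label{eq:Pi}
|x_+|_\Pi^2-|x|_\Pi^2-\bar\rho^2\beta^2|\wP|^2+\sum_iq_i\\
\leq-(\delta^{-1}-\bar\rho^2)|d|_Q^2\leq0.
\end{multline}
Adding $t>0$ times \eqref{eq:Pi} to a solution of \eqref{eq:C} gives another solution with the same estimator.
It has storage $V+t|x|_\Pi^2$, multipliers $\lambda_i+t$ and squared level $\gamma^2+t\bar\rho^2\beta^2$.
For $t=\gamma^2/(\beta^2(1-\bar\rho^2))$, this squared level is $\gamma^2/(1-\bar\rho^2)=t\beta^2$, so the new solution satisfies \eqref{eq:large}.
Now apply Theorem~\ref{th:main} and let $\gamma\to\gcon$ and $\bar\rho\to\rho$.

(ii) Take any solution of \eqref{eq:C} with $\gamma<\min_i\gamma_{0,i}$, and suppose $\lambda_i<\gamma^2/\beta^2$ for some $i$.
Insert $d_i=\beta\Psi_i^{1/2}\omega$ and $d_j=0$ for $j\neq i$.
Then $\sum_j\lambda_jq_j\geq-\gamma^2|\omega|^2$, and hence $f-\gamma^2|\omega|^2\prec0$.
This means $\gamma_{0,i}\leq\gamma$, a contradiction.
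Therefore, \eqref{eq:large} holds and $\gol\leq\gamma$.

(iii) We first show $\gcon\leq(1+\vartheta)\gamma_0$.
Take a nominal solution at a level $\gamma>\gamma_0$.
By \eqref{eq:absorb}, a deviation $d$ has the same effect as replacing $\wP$ by $\wP+u$ with $|u|\leq|d|_Q/\beta$.
Thus, there is $c>0$ such that for all $s>0$,
\begin{multline*}
V(\chi_+)-V(\chi)+|e|^2\leq-c|\chi|^2+\gamma^2(1+s)|\wP|^2\\
+\gamma^2(1+s^{-1})\beta^{-2}|d|_Q^2.
\end{multline*}
Add $t$ times \eqref{eq:Pi}, where $t(\delta^{-1}-\bar\rho^2)>\gamma^2(1+s^{-1})\beta^{-2}$.
This gives \eqref{eq:C} with $\lambda_i=t$ at every squared level above $\gamma^2(1+s)+t\bar\rho^2\beta^2$.
For $s^2=\delta\bar\rho^2/(1-\delta\bar\rho^2)$, the infimum of this expression over $t$ is $\gamma^2(1+s)^2$.
Letting $\gamma\to\gamma_0$ and $\bar\rho\to\rho$ proves the bound.

If $\gamma_0=0$, then this bound and (i) give $\gol=\gcon=0$.
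Otherwise, choose $\kappa>2\vartheta+\vartheta^2$ with $\beta^2\Psi\succeq\kappa\cB\cB^\top$.
For any estimator, the nominal transfer matrix to $e$ has the form $\mathcal{H}\cB$, because $D_{\mathrm p}=0$.
With the additional input it becomes $\mathcal{H}[\cB\;\;\beta\Psi^{1/2}]$, whose norm is at least $\sqrt{1+\kappa}$ times as large.
Hence,
\begin{equation*}
\gamma_{0,1}\geq\sqrt{1+\kappa}\,\gamma_0>(1+\vartheta)\gamma_0\geq\gcon,
\end{equation*}
and (ii) applies.
\end{proof}

The next corollary scales the noise while the regressor is kept fixed.

\begin{corollary}\label{cor:small}
Suppose $D_{\mathrm p}=0$, the true $A$ is Schur, and the true $[B_{\mathrm p}^\top\;\;D_{\mathrm{yp}}^\top]^\top$ has full row rank.
Fix $X$ of full row rank and matrices with $\bar W_i^\top Q_i\bar W_i\prec\bar R_i$, and let $W_i=\epsilon\bar W_i$ and $R_i=\epsilon^2\bar R_i$.
Then, uniformly in the $\bar W_i$,
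\begin{equation*}
\gol\leq(1+O(\epsilon^2))\gcon\quad\text{as }\epsilon\to0.
\end{equation*}
If $m=1$, then for each $\bar W$ we have $\gol=\gcon$ for all sufficiently small $\epsilon$.
\end{corollary}
\begin{proof}
Uniformly in the $\bar W_i$, we have $\Theta_0=\Theta_{\mathrm{tr}}+O(\epsilon)$ and $S_i=O(\epsilon^2)$.
For small $\epsilon$, Assumption~\ref{ass:plant} thus holds with a fixed $\beta$, and $\rho=O(\epsilon)$.
The matrices $\Psi_i\succ0$ do not depend on $\epsilon$.
The claims follow from Theorem~\ref{th:gap}(i) and (iii) with $\delta=1$.
\end{proof}

Assumption~\ref{ass:plant} excludes plants with few performance inputs, such as the one in the experiment of \cite{Braendle2025}.
For such plants, a closed-loop right inverse still profits from a large residual, that is, from a small $\delta$.

\begin{lemma}\label{lem:cl}
Fix $Q$, $\Theta_0$ and an estimator such that $A_0$ and $A_{\mathrm E}$ are Schur.
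Suppose \eqref{eq:f} is nonpositive at $d=0$ for a level $\gamma_*$ and a positive semidefinite storage $V_0$.
Then there exist $c_0,\epsilon_0>0$ such that
\begin{equation*}
\gcl^2\leq\gamma_*^2+c_0(\epsilon\sqrt\delta+\epsilon^2)
\end{equation*}
whenever Assumption~\ref{ass:data} is satisfied, $\sum_iS_i\preceq\epsilon^2I$ and $\Psi_i\preceq\delta Q_i^{-1}$ with $0<\epsilon\leq\epsilon_0$ and $0<\delta\leq1$.
\end{lemma}
\begin{proof}
By the hypotheses, there exist a positive definite quadratic form $V_1$ and $c>0$ with
\begin{gather*}
V_0(\chi_+)-V_0(\chi)+|e|^2-\gamma_*^2|\wP|^2\leq c|\xi||d|_Q+c|d|_Q^2,\\
V_1(\chi_+)-V_1(\chi)\leq-|\xi|^2+c|\wP|^2+c|d|_Q^2.
\end{gather*}
Set all multipliers to $\lambda=4c(1+\sqrt\delta/\epsilon)$, and let $s=2\lambda\epsilon^2$.
For small $\epsilon_0$, we have $s\leq1$.
With $V=V_0+sV_1$ and $\gamma^2=\gamma_*^2+cs$, the left-hand side of \eqref{eq:C} is at most
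\begin{equation*}
-\lambda\epsilon^2|\xi|^2+c|\xi||d|_Q-\frac{\lambda}{2\delta}|d|_Q^2.
\end{equation*}
This is negative for $(\xi,d)\neq0$, because $c^2<2\lambda^2\epsilon^2/\delta$.
Moreover, $f(0,w)\leq2c|w|_Q^2$, so \eqref{eq:K} holds for $\cK=\{0\}$.
Theorem~\ref{th:main} gives the claim with $c_0=8c^2$.
\end{proof}

No such bound holds for open-loop right inverses.
Consequently, the rank condition in Assumption~\ref{ass:plant} cannot be dropped.

\begin{theorem}\label{th:first}
Suppose $m=1$, $Q=I$, $S=\epsilon^2I$ and $\Psi=\delta I$ with $\epsilon,\delta\in(0,1]$, as for the data \eqref{eq:data}.
Let $z_{\mathrm p}=(x_1,x_4)$, and let $\Theta_0$ describe the plant
\begin{equation*}
x_+=(w_{\mathrm p,1},\;x_1,\;x_2+w_{\mathrm p,2},\;x_3),\qquad y=x_2.
\end{equation*}
Then $\gol^2\geq1+\epsilon/4$.
In contrast, there exist $c_0,\epsilon_0>0$ such that $\gcon^2\leq\gcl^2\leq1+c_0(\epsilon\sqrt\delta+\epsilon^2)$ for all $\epsilon\leq\epsilon_0$ and all $\delta$.
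\end{theorem}
\begin{proof}
For the upper bound, take $\hat x_+=(y,\hat x_1,0,0)$, $\hat z_{\mathrm p}=(0,\hat x_2)$ and
\begin{equation*}
V_0=x_1^2+(x_3-\hat x_1)^2+(x_4-\hat x_2)^2.
\end{equation*}
At $d=0$, we have $V_0(\chi_+)-V_0(\chi)+|e|^2=|\wP|^2$, so Lemma~\ref{lem:cl} applies with $\gamma_*=1$.

For the lower bound, take any solution of \eqref{eq:C} and \eqref{eq:K} with $\cK=\ker T$.
Let $\alpha=\gamma^2-1$, and assume $\alpha\leq1/4$, since otherwise there is nothing to prove.
Let $b_1,\ldots,b_4$ be the unit vectors.
By \eqref{eq:C}, the nominal dissipation rate satisfies
\begin{equation*}
\eta(\xi):=-f(\xi,\Theta_0T\xi)\geq\lambda\epsilon^2|z|^2.
\end{equation*}

A unit pulse in $w_{\mathrm p,2}$ moves the nominal state $\chi$ from $0$ through $(b_3,0)$ and $(b_4,0)$ back to $0$, with $y=0$ throughout.
The three errors have norms $0,0,1$, so the three values of $\eta$ sum to $\alpha$.
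Hence,
\begin{equation*}
3\lambda\epsilon^2\leq\alpha,\qquad\eta(b_3,0,0)\leq\alpha,\qquad V(b_4,0)\geq1.
\end{equation*}
A unit pulse in $w_{\mathrm p,1}$ moves $\chi$ through $(b_1,0)$, $(b_2,0)$, $(b_3,a)$ and $(b_4,a')$, where $a=B_{\mathrm E}$ and $a'=A_{\mathrm E}a$.
The error at $(b_1,0)$ has norm one, so $V(b_2,0)\leq\alpha$.
Afterwards $V$ cannot increase, and therefore
\begin{equation*}
\eta(b_3,a,0)\leq V(b_3,a)\leq\alpha,\qquad V(b_4,a')\leq\alpha.
\end{equation*}

Both responses pass through the plant state $b_3$.
Their difference at this point is $\xi^*=(0,-a,0)\in\cK$.
Since $\eta$ is positive semidefinite, $\eta(\xi^*)\leq4\alpha$.
Let $\langle\cdot,\cdot\rangle$ be the inner product of $V$, and let $\nu=V(b_4,0)^{1/2}\geq1$.
From $(0,-a')=(b_4,0)-(b_4,a')$, we get
\begin{equation*}
\langle(b_4,0),(0,-a')\rangle\geq\nu(\nu-\sqrt\alpha)\geq1/2.
\end{equation*}
For $w=(tb_4,0)$ with $t>0$, the successor of $\xi^*$ is $(tb_4,-a')$, and the error does not depend on $t$.
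Thus, $f(\xi^*,w)\geq-4\alpha+t$, and \eqref{eq:K} gives $t-\lambda t^2<4\alpha$.
The choice $t=1/(2\lambda)$ yields $16\alpha\lambda>1$.
Together with $3\lambda\epsilon^2\leq\alpha$, this implies $\alpha>\sqrt3\,\epsilon/4$.
\end{proof}

For small fixed $\delta$, the gap between $\gol$ and $\gcon$ is therefore of first order in $\epsilon$.
The plant state $b_3$ is critical only if the estimator is unaware of it, and a right inverse that acts on $z$ alone cannot distinguish the two cases.

\section{EXAMPLE}

We illustrate the results with a problem that can be solved in closed form.
Let $\Theta_0$ describe
\begin{equation*}
x_+=w_{\mathrm p,1},\qquad y=x+w_{\mathrm p,2},
\end{equation*}
and let $z_{\mathrm p}=x$.
We use the data \eqref{eq:data} with $m=1$, $\epsilon\leq1/2$ and $\delta=1-\tau_0^2$.
As in \cite{Braendle2025}, $\tau_0\in[0,1)$ is the size of the residual relative to the noise bound.
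The nominal value is $\gamma_0=1/\sqrt2$, attained by $\hat z_{\mathrm p}=y/2$.
With
\begin{equation*}
\varphi(\sigma)=\frac{\sqrt2+\sigma\sqrt{3-\sigma^2}}{2-\sigma^2},
\end{equation*}
we show that
\begin{gather}
\gcon=\varphi(\epsilon\sqrt\delta),\qquad\hat\gamma=\varphi(\epsilon),\label{eq:ex1}\\
\gol=\gcon\quad\text{if }\delta\geq2\epsilon^2,\label{eq:ex2}\\
\gol^2\geq\gcl^2\geq\frac{1+3\epsilon^2}{2+3\epsilon^2}\quad\text{for all }\delta.\label{eq:ex3}
\end{gather}

To this end, let $u=\wP+d=(x_+,y-x)$ and maximize over $\wP$ for fixed $u$.
Then \eqref{eq:C} is equivalent to $\gamma^2>\lambda\epsilon^2$ and
\begin{equation}\label{eq:exC}
V(\chi_+)-V(\chi)+e^2+\lambda\epsilon^2x^2-\mu|u|^2\prec0,
\end{equation}
where $\mu^{-1}=(\gamma^2-\lambda\epsilon^2)^{-1}+\delta/\lambda$.
Inserting first $\chi=0$, $u=(1,0)$ and then $\chi=(1,0)$, $u=(0,-1)$ gives
\begin{equation}\label{eq:exN}
1+\lambda\epsilon^2-\mu<V(1,0)<\mu.
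\end{equation}
Hence, $\mu>\mu_0:=(1+\lambda\epsilon^2)/2$ is necessary.
For $\lambda\epsilon^2<1$, it is also sufficient.
Indeed, take $\hat x_+=0$, $\hat z_{\mathrm p}=\mu_0y$ and $V=Zx^2+\hat x^2$ with any $Z\in(\mu_0,\mu)$.
By convexity, $e^2\leq(1-\mu_0)x^2+\mu_0u_2^2$, and \eqref{eq:exC} follows from $1-\mu_0+\lambda\epsilon^2=\mu_0$.

Let $\sigma=\epsilon\sqrt\delta$ and $\nu=(2-\sigma^2)\lambda-\delta$.
The condition $\mu>\mu_0$ then reads $\nu>0$ and
\begin{equation*}
\gamma^2>\frac{(\nu+\delta)\big((3-\sigma^2)\epsilon^2+2/\nu\big)}{(2-\sigma^2)^2}.
\end{equation*}
The right-hand side has the minimum $\varphi(\sigma)^2$ at $\nu^2=2\delta/((3-\sigma^2)\epsilon^2)$.
At this point, $\lambda\epsilon^2\leq(\sigma+\sigma^2)/(2-\sigma^2)<1$.
Moreover, $r(\hat Gz,w)$ equals $q(z,w)$ with $\delta=1$.
This proves \eqref{eq:ex1}.

For the estimator above, \eqref{eq:K} holds if $Z<\lambda$.
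Such a $Z$ exists if $\lambda>\mu_0$, that is, if $\lambda>1/(2-\epsilon^2)$.
For $\delta\geq2\epsilon^2$, the optimal multiplier satisfies $\lambda\geq\nu/2\geq1/\sqrt3>4/7\geq1/(2-\epsilon^2)$, which proves \eqref{eq:ex2}.
Finally, \eqref{eq:K} always requires $V(1,0)<\lambda$.
Combining this with \eqref{eq:exN} and $\mu<\gamma^2-\lambda\epsilon^2$ gives $\lambda>1-\gamma^2$ and $2\gamma^2>1+3\lambda\epsilon^2$, and hence \eqref{eq:ex3}.

\begin{table}[t]
\caption{Relative excess $\gamma/\gamma_0-1$ in percent for $\epsilon=0.01$.}\label{tab}
\centering
\begin{tabular}{c|cccc}
$\tau_0$&$0$&$0.8$&$0.99$&$\to1$\\\hline
$\hat\gamma$&$1.23$&$1.23$&$1.23$&$1.23$\\
$\gol$&$1.23$&$0.74$&$0.17$&in $[0.007,\,0.014]$\\
$\gcon$&$1.23$&$0.74$&$0.17$&$0$
\end{tabular}
\end{table}

Table~\ref{tab} evaluates these formulas.
The upper end of the interval comes from Theorem~\ref{th:gap}(i) with $\beta=1$ and $\rho=\epsilon(1+\sqrt5)/2$.
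As in \cite{Braendle2025}, the right inverse of smallest volume does not profit from a growing residual.
The optimal right inverse, however, attains the consistent value exactly for all $\tau_0^2\leq0.9998$.
Since $\gcon\to\gamma_0$ as $\delta\to0$, the bound \eqref{eq:ex3} also shows that the order $\rho^2$ in Theorem~\ref{th:gap}(i) is sharp.

\section{CONCLUSION}

For quadratic certificates, definite QMI noise bounds and data satisfying a rank and a Slater condition, an optimal right inverse reproduces the consistency constraint at the cost of one inequality that does not involve the data.
This inequality is void for stabilization in continuous time and bounds the Lyapunov matrix in discrete time.
For estimator synthesis, it preserves convexity.
Under Assumption~\ref{ass:plant}, it costs at most a second-order term in the noise level, and nothing under the conditions of Theorem~\ref{th:gap}(ii) or (iii).
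Without the rank condition of that assumption, every open-loop right inverse can lose a first-order term.

\begin{thebibliography}{99}

\bibitem{DePersis2020}
C. De Persis and P. Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Automatic Control}, vol. 65, no. 3, 2020.

\bibitem{Berberich2020}
J. Berberich, A. Koch, C. W. Scherer, and F. Allg\"ower, ``Robust data-driven state-feedback design,'' in \emph{Proc. American Control Conference}, 2020, arXiv:1909.04314.

\bibitem{Koch2020}
A. Koch, J. Berberich, and F. Allg\"ower, ``Verifying dissipativity properties from noise-corrupted input-state data,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2020, arXiv:2004.07270.

\bibitem{Waarde2022}
H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, ``From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma,'' \emph{IEEE Trans. Automatic Control}, vol. 67, no. 1, 2022.

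\bibitem{Bisoffi2022}
A. Bisoffi, C. De Persis, and P. Tesi, ``Data-driven control via Petersen's lemma,'' \emph{Automatica}, vol. 145, 2022, arXiv:2109.12175.

\bibitem{Berberich2023}
J. Berberich, C. W. Scherer, and F. Allg\"ower, ``Combining prior knowledge and data for robust controller design,'' arXiv:2009.05253.

\bibitem{Braendle2025b}
F. Br\"andle and F. Allg\"ower, ``Data-driven estimator synthesis with instantaneous noise,'' arXiv:2504.08299, 2025.

\bibitem{Braendle2025}
F. Br\"andle and F. Allg\"ower, ``A system parameterization for direct data-driven estimator synthesis,'' \emph{IEEE Control Systems Letters}, vol. 9, 2025, arXiv:2410.10681.

\bibitem{Xie2026}
P. Xie, D. M. Raimondo, R. Findeisen, and A. Alanwar, ``Data-driven reachability analysis with optimal input design,'' arXiv:2604.04758, 2026.

\bibitem{Boyd1994}
S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

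\bibitem{Gahinet1994}
P. Gahinet and P. Apkarian, ``A linear matrix inequality approach to $H_\infty$ control,'' \emph{Int. J. Robust and Nonlinear Control}, vol. 4, 1994.

\bibitem{Parrott1978}
S. Parrott, ``On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem,'' \emph{J. Functional Analysis}, vol. 30, 1978.

\bibitem{Waarde2023}
H. J. van Waarde, J. Eising, M. K. Camlibel, and H. L. Trentelman, ``The informativity approach to data-driven analysis and control,'' arXiv:2302.10488, 2023.

\bibitem{Geromel1999}
J. C. Geromel, ``Optimal linear filtering under parameter uncertainty,'' \emph{IEEE Trans. Signal Processing}, vol. 47, no. 1, 1999.

\end{thebibliography}

\end{document}
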